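# On the Convergence of Monte Carlo Coverages of Highest Posterior Density Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geyer and Tierney (1992) state that the exact and empirical coverages of the level sets of a Monte Carlo mixture approximation to a posterior density converge almost surely in the Lévy metric. We derive this from the ergodic theorem and Slutsky's lemma, without Egoroff's theorem, the Glivenko-Cantelli theorem, or any comparison of level sets. The assumptions are theirs: an irreducible Markov chain, started so that the ergodic theorem holds, and a jointly measurable, real-valued complete data posterior density. The proof also supplies a step missing from the original, which is needed because one run of the chain both builds the level sets and measures them.

&nbsp;

In a problem with observed data $x$ and missing data $y$, the complete data posterior density $p(\theta|x,y)$ is often available when the posterior density given $x$ alone is not. Tanner and Wong (1987) and Gelfand and Smith (1990) exploit this by simulation. Let $z_i=(y_i,\theta_i)$, $i=1,2,\ldots$, be an irreducible Markov chain whose invariant distribution $\pi$ is the law of $(y,\theta)$ given $x$. Then the mixture

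$$h_n(\theta)=\frac1n\sum_{j=1}^n p(\theta|x,y_j) \tag{1}$$

estimates

$$h(\theta)=\int p(\theta|x,y)\,dP(y|x). \tag{2}$$

Densities are real-valued and are taken with respect to a $\sigma$-finite measure $\mu$. On the $\mu$-null set where the integral (2) diverges we put $h=0$.

Geyer and Tierney (1992) give two theorems about (1). The first concerns the density. Its proof is already only a few lines long, and we repeat it with no claim of improvement. The second and more substantial one concerns coverages and is the subject of this note. We know of no treatment of it in this generality other than theirs.

Like them, we suppose that the chain is started so that, for each $\pi$-integrable real function $f$,

$$\frac1n\sum_{i=1}^n f(z_i)\to\int f\,d\pi\qquad\text{almost surely.} \tag{3}$$

An irreducible chain with invariant distribution $\pi$ has an absorbing set of $\pi$-probability one, not depending on $f$, such that (3) holds from every starting point in the set (Meyn and Tweedie, 1993, Proposition 10.1.1 and Theorems 9.1.5 and 17.1.7). Our chain enters this set, by (3) applied to its indicator. Consequently *(3) remains true when $f$ depends, jointly measurably, on the history of the chain up to a fixed time*: condition on the history up to a later time at which the chain is in the set. We also use Birkhoff's theorem, that the averages of a stationary integrable sequence converge almost surely to a limit with the same mean.

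**Theorem 1** *Suppose that the chain satisfies (3) and that $p(\theta|x,y)$ is jointly measurable in $\theta$ and $y$. Then, with probability one, $h_n\to h$ both $\mu$-almost everywhere and in $L^1(\mu)$.*

PROOF. For $\mu$-almost every $\theta$, (3) gives $h_n(\theta)\to h(\theta)$ almost surely. Fubini's theorem exchanges the two quantifiers. Since $h_n$ and $h$ both integrate to one, $\int|h_n-h|\,d\mu=2\int(h-h_n)^+\,d\mu$, which tends to zero by dominated convergence. □

Write $H$ for the posterior distribution, which has density $h$ and is the $\theta$-marginal of $\pi$, and $H_n$ for the empirical distribution of $\theta_1,\ldots,\theta_n$. Put

$$F(\gamma)=H(h<\gamma),\qquad F_n(\gamma)=H(h_n<\gamma),\qquad F_{n,n}(\gamma)=H_n(h_n<\gamma).$$

Thus $1-F(\gamma)$ is the coverage of the highest posterior density region $\{h\ge\gamma\}$, and $1-F_n(\gamma)$ is the coverage of its approximation $\{h_n\ge\gamma\}$. The estimate of the latter proposed by Wei and Tanner (1990) is $1-F_{n,n}(\gamma)$.

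Convergence of $G_n$ to $F$ in the Lévy pseudometric means that, for each $\epsilon>0$ and all large $n$,

$$F(\gamma-\epsilon)-\epsilon\le G_n(\gamma)\le F(\gamma+\epsilon)+\epsilon\qquad\text{for all }\gamma.$$

For distribution functions, whether left or right continuous, this is the same as convergence in distribution. We therefore fix the sample path and regard $h$ and $h_n$ as random variables on the parameter space, as in the density quantile method of Wei and Tanner (1990) and Hyndman (1996).

**Theorem 2** *Suppose that the chain is irreducible and that the conditions of Theorem 1 hold. Then, with probability one, $F_n\to F$ and $F_{n,n}\to F$ in the Lévy pseudometric.*

PROOF. By Theorem 1, $h_n\to h$ almost surely under $H$, hence in distribution. This says that $F_n\to F$.

By (3), $H_n(h<\gamma)\to F(\gamma)$ for all rational $\gamma$, so the law of $h$ under $H_n$ converges to its law under $H$. Slutsky's lemma then gives $F_{n,n}\to F$, provided that with probability one

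$$H_n(|h_n-h|>\epsilon)\to0\qquad\text{for every rational }\epsilon>0. \tag{4}$$

To prove (4), put $e_j(\theta)=p(\theta|x,y_j)-h(\theta)$, and suppose first that the chain is stationary and indexed by all the integers.¹ We claim that almost surely

$$\frac1n\sum_{j=1}^n e_j(\theta_0)\to0\qquad\text{and}\qquad\frac1n\sum_{j=1}^n e_{-j}(\theta_0)\to0. \tag{5}$$

The first limit is (3) with $f(y,\theta)=p(\theta_0|x,y)$. For the second, let $N$ be the random set of $\theta$ for which $n^{-1}\sum_{j=1}^n e_{-j}(\theta)\not\to0$. For $H$-almost every fixed $\theta$ these averages converge by Birkhoff's theorem, and the limit is zero because the $n$th has the law of $h_n(\theta)-h(\theta)$. So $H(N)=0$ almost surely, by Fubini. As $N$ is determined by the past, (3) gives $H_n(N)\to0$. Starting the backward averages from a different time does not change $N$, so by stationarity $\Pr(\theta_i\in N)$ does not depend on $i$. Hence $\Pr(\theta_0\in N)=E\,H_n(N)\to0$, which proves (5).

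Call an index $i$ *$k$-bad* if $\bigl|\sum_{j\in J}e_j(\theta_i)\bigr|>\epsilon|J|$ for some finite interval of integers $J$ with $i\in J$ and $|J|\ge k$. By (5), the sums $\sum_{j\in J}e_j(\theta_0)$ over intervals containing $0$ are almost surely $o(|J|)$ as $|J|\to\infty$. So the probability $q_k$ that $0$ is $k$-bad tends to zero. Taking $J=\{1,\ldots,n\}$ shows that, for $n\ge k$,

$$H_n(|h_n-h|>\epsilon)\le\frac1n\sum_{i=1}^n 1_{[i\text{ is }k\text{-bad}]}.$$

By Birkhoff's theorem the right side converges to a limit with mean $q_k$. The upper limit of the left side therefore has mean at most $q_k$ for every $k$, and (4) follows.

Finally, allow any start satisfying (3). The starting points from which (4) holds almost surely form a set of $\pi$-probability one, which the chain visits. So, by the Markov property, there is almost surely an $m$ such that (4) holds for the path $z_{m+1},z_{m+2},\ldots$. Restoring the first $m$ points adds mass $m/n$ at new sample points and increases $|h_n-h|$ by at most $g/n$, where $g=|e_1+\cdots+e_m|$. This preserves (4), because (3) gives $\limsup_n H_n(g/n>\epsilon)\le H(g>t)$ for every integer $t$, and $H(g>t)\to0$ as $t\to\infty$. □

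Everything after (4) is there only because the same run produces both $h_n$ and $H_n$. If one could apply the ergodic theorem to the sets $B_k=\{\sup_{m\ge k}|h_m-h|>\epsilon\}$, as one can when the $\theta_i$ come from an independent run, the whole proof of (4) would be

$$\limsup_n H_n(|h_n-h|>\epsilon)\le\lim_n H_n(B_k)=H(B_k)\to0\qquad(k\to\infty). \tag{6}$$

Geyer and Tierney take a step of this kind for granted. They use Egoroff's theorem to find a set $B$ of small posterior probability outside which $h_n/h\to1$ uniformly, and they bracket the level sets of $h_n$ between those of $h$, up to $B$. They then replace $H$ by $H_n$ in the resulting inequality, their (6), and finish with the Glivenko-Cantelli theorem, avoiding the jumps of $F$. The replacement requires $H_n(B)$ to be small, although $B$ depends on the entire path. If such a step is granted, the first two paragraphs of our proof and the line (6) replace their whole argument. Our complete proof takes more space than their printed one only because it does not assume that step.

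The step does not follow from ergodicity, which is the only property of the chain that their argument uses. Let $\theta_i$, $i\in\mathbb Z$, be independent and uniform on $[0,1]$, and let $y_i=(\theta_{i-1},\theta_{i-2},\ldots)$. Then $(y_i,\theta_i)$ is a stationary ergodic Markov chain. Put $p(\theta|x,y)=2$ if $\theta$ is a term of the sequence $y$, and $p(\theta|x,y)=1$ otherwise. This is a jointly measurable version of the conditional density, and $h\equiv1$. Outside the countable set $B=\{\theta_i:i\in\mathbb Z\}$ we have $h_n=h$ exactly, yet $H(B)=0$ and $H_n(B)=1$. Moreover $h_n(\theta_i)=2-i/n$ for $1\le i\le n$, so $F_{n,n}$ tends to the uniform distribution on $[1,2]$, while $F$ is concentrated at $1$. This chain is not irreducible. In our proof irreducibility enters through the use of (3) for functions that depend on the past.

The convention that densities are real-valued is needed too. If instead $y_i=\theta_{i-1}$, the chain is irreducible, but giving $p(\theta|x,y)$ the value $\infty$ at $\theta=y$ would make $h_n(\theta_i)$ infinite for $1\le i<n$.

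The device of bounding a varying summand by a supremum over its tail, and then applying Birkhoff's theorem, is due to Maker (1940) and Breiman (1957). The $k$-bad indices are an instance of it. The examples are modeled on those of Aaronson et al. (1996) and Dehling, Giraudo and Volný (2023) for $U$-statistics, in which a kernel is altered on a null set containing pairs of points from one orbit. The closest result to (4) that we know is the strong law of Adamczak and Bednorz (2015, Proposition 4.1) for $U$-statistics of Harris ergodic chains. It is proved by regeneration and assumes that the kernel is bounded by a product of integrable functions. No such bound is needed for (4), which only counts the sample points at which the approximation is poor.

---

¹ For standard Borel spaces the two-sided chain exists by Kolmogorov's theorem. Arbitrary measurable spaces need only the following routine changes. A measurable function on a product involves countably many sets in each factor. Start with the sets involved in $p$, and repeatedly adjoin those involved in the transition probabilities into the rectangles obtained so far. This reduces the problem to countably generated $\sigma$-fields, the setting of Meyn and Tweedie. Then $p(\theta|x,y)$ is a measurable function of $\theta$ and a code $c(y)\in\{0,1\}^{\mathbb N}$. Under stationarity the laws of $(z_k,c(y_{k-1}),\ldots,c(y_0))$, $k\ge0$, are consistent, and the codes have regular conditional distributions. The Ionescu Tulcea theorem therefore gives $z_0$ an infinite past of codes, and we run the chain forward from $z_0$. The proof uses negative times only through the $e_j$, which the codes determine.

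## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996) Strong laws for $L$- and $U$-statistics. *Trans. Amer. Math. Soc.*, **348**, 2845–2866.

Adamczak, R. and Bednorz, W. (2015) Some remarks on MCMC estimation of spectra of integral operators. *Bernoulli*, **21**, 2073–2092.

Breiman, L. (1957) The individual ergodic theorem of information theory. *Ann. Math. Statist.*, **28**, 809–811.

Dehling, H., Giraudo, D. and Volný, D. (2023) Some remarks on the ergodic theorem for $U$-statistics. arXiv:2302.04539.

Gelfand, A. E. and Smith, A. F. M. (1990) Sampling-based approaches to calculating marginal densities. *J. Amer. Statist. Assoc.*, **85**, 398–409.

Geyer, C. J. and Tierney, L. (1992) On the convergence of Monte Carlo approximations to the posterior density. Technical Report No. 579, School of Statistics, University of Minnesota.

Hyndman, R. J. (1996) Computing and graphing highest density regions. *Amer. Statist.*, **50**, 120–126.

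Maker, P. T. (1940) The ergodic theorem for a sequence of functions. *Duke Math. J.*, **6**, 27–30.

Meyn, S. P. and Tweedie, R. L. (1993) *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

Tanner, M. A. and Wong, W. H. (1987) The calculation of posterior distributions by data augmentation (with discussion). *J. Amer. Statist. Assoc.*, **82**, 528–550.

Wei, G. C. G. and Tanner, M. A. (1990) Calculating the content and the boundary of the highest posterior density region via data augmentation. *Biometrika*, **77**, 649–652.
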